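# Moment thresholds for learning SED in heterogeneous load balancing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dispatcher wants to follow the Shortest-Expected-Delay (SED) rule but does not know the service rates. For two exponential servers with rational rates, van Kempen, Sanders, Sloothaak and Wolf showed that their algorithm LASED makes finitely many wrong decisions in expectation. We determine how far this extends, for any number of servers and any regular service time distribution with finite variance. Let $\bar F$ be the tail of this distribution, and let $k$ be the least number of servers whose loss overloads the system. If $\int_0^\infty x^{(k+1)/2}\bar F(x)^{k/2}\,dx$ diverges, then every policy almost surely makes infinitely many wrong decisions, for almost all rates. If it converges, then LASED has finite expected regret for almost all rates. Finite regret thus takes slightly more than four moments when $k=1$, exactly $5/2$ moments when $k=2$, and nothing beyond the variance when $k\ge3$. For power tails below the threshold, we find the exact growth exponent of the optimal regret.

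## 1 Introduction

A dispatcher in a computing cluster often has to find out how fast its servers are while it is already sending them work. Job sizes in such systems vary widely, and one very large job can hold up a server for a long time. This paper shows that the frequency of such jobs decides whether the dispatcher can ever stop making routing errors.

**The SED policy.** SED sends an arriving customer to a server that minimizes $(q_i+1)/\mu_i$, where $q_i$ is the queue length and $\mu_i$ the service rate. Van Kempen, Sanders, Sloothaak and Wolf [1] ask how to learn this rule when the rates are unknown. Their regret counts the decisions that disagree with SED. They prove that an episodic plug-in algorithm, LASED, has finite expected regret for two exponential servers with rational rates. They leave irrational rates and larger systems open.

**Main objective and challenges.** We ask for which systems *any* policy can have finite regret. A lower bound cannot hold at a prescribed rate vector, since a policy may have that vector built in. The strongest natural obstruction is therefore one that holds at almost every rate vector. We prove such an obstruction without assuming that the policy is consistent or even stable. To show that it is sharp, we must bound, up to a constant factor, how often a non-Markovian system visits one specific queue level.

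**The threshold.** The following heuristic explains the answer. Queues of length about $n$ require comparing $\mu_2/\mu_1$ with fractions of denominator about $n$, and these are typically $n^{-2}$ apart. At time $T$, the ratio is known only to within $T^{-1/2}$. So the dispatcher has to guess once the queues reach $T^{1/4}$.

With exponential service, the queues stay logarithmic in $T$. If instead $\bar F(x)\approx x^{-\alpha}$, then $k$ overlapping large jobs push all queues to level $n$ at rate $n^{-\gamma}$, where $\gamma=1+k(\alpha-1)$. The guesses never end when $\gamma<4$, and there are about $T^{1-\gamma/4}$ of them by time $T$.

### 1.1 Contributions

We prove a lower bound for all policies (Theorem 1) and a matching upper bound for LASED (Theorem 2). Together they give an exact integral test for finite regret and, for power tails, the optimal regret exponent.

The results also show that, beyond exponential service, the rationality assumption of [1] can determine the answer. Corollary 1 gives a two-server system in which LASED has finite expected regret at all rational rates, while every policy has regret at least $T^{1/8-o(1)}$ at almost all rates.

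### 1.2 Outline

Section 2 describes the model and Section 3 states the results. Section 4 collects the queueing estimates, from which Section 5 derives the regret bounds. Section 6 discusses earlier work and Section 7 concludes. Longer proofs of lemmas are in Appendix A.

## 2 System description

### 2.1 Load balancing between $d$ queues

There are $d\ge2$ first-come first-served queues, initially empty. Customers arrive in a Poisson process of rate $\lambda$ and are routed immediately and irrevocably. The $j$th job at server $i$ has *requirement* $S_{ij}$ and *duration* $S_{ij}/\mu_i$. The requirements are independent of the arrivals. They are independent copies of a positive variable $S$ with density $f$, mean $1$ and variance $\sigma^2<\infty$. Write
$$\bar F(x)=\mathbb P(S>x),\qquad h(x)=\int_x^\infty \bar F(u)\,du,\qquad \mu(G)=\sum_{i\in G}\mu_i .$$
Let $Q_i(t)$ be the number of customers at server $i$, and put $N=\sum_iQ_i$ and $L=\min_iQ_i$.

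Order the rates as $\mu_{(1)}\ge\dots\ge\mu_{(d)}$. For $1\le k\le d$, define
$$\mathcal M_k=\Big\{\mu\in\mathbb R_{>0}^d:\ \sum_{i>k}\mu_{(i)}<\lambda<\sum_{i\ge k}\mu_{(i)}\Big\}.\tag{1}$$
A system in $\mathcal M_k$ can spare any $k-1$ servers, but not the fastest $k$. These open sets partition the region $\sum_i\mu_i>\lambda$ up to a null set. "Almost every $\mu$" refers to Lebesgue measure. We call $\mu$ *noncritical* if $\mu(G)\ne\lambda$ for every set $G$ of servers.

For the lower bound only, we assume the regularity condition
$$\int_0^\infty\big(\sqrt{uf(ux)}-\sqrt{f(x)}\big)^2dx=O((u-1)^2)\qquad(u\to1).\tag{2}$$
Differentiating in $u$ shows that (2) holds if $f$ is positive and continuously differentiable with $\int(1+xf'/f)^2f\,dx<\infty$. This covers exponential, Weibull and lognormal laws, and the Pareto law $\bar F(x)=(1+x/(\alpha-1))^{-\alpha}$.

### 2.2 Routing policies and regret

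A policy bases each decision on the past of $Q$ and an independent random seed. It may depend on $\lambda$ and $f$, but not on $\mu$. Let $\mathcal F_t$ be generated by the path of $Q$ up to time $t$. Let $\mathcal G_t$ also contain the seed and the requirements of all jobs that have started service. At any stopping time, future arrivals and the requirements of unstarted jobs are independent of this larger history.

A decision is a *$\mu$-mistake* if the chosen server does not minimize $(Q_i+1)/\mu_i$. As in [1], the regret $R_\mu(T)$ is the number of $\mu$-mistakes up to time $T$. All our lower bounds rest on the following observation.

**Lemma 1.** *Let $a,b\ge1$ be integers with $\mu_2/\mu_1<b/a<\mu_2'/\mu_1'$. Every decision that takes the system out of the box $\{Q_1<a,\ Q_2<b\}$ is a $\mu$-mistake or a $\mu'$-mistake.*

*Proof.* If the customer joins server 2, then $(Q_2+1)/\mu_2=b/\mu_2>a/\mu_1\ge(Q_1+1)/\mu_1$. If the customer joins server 1, then $(Q_1+1)/\mu_1'=a/\mu_1'>b/\mu_2'\ge(Q_2+1)/\mu_2'$. ∎

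## 3 The limits of learning SED

### 3.1 Algorithm description

We recall LASED [1], written for $d$ servers. It takes bounds $0<\mu_{\min}<\mu_{\max}$ and runs in episodes, each of which begins and ends with an empty system.

Episode $m$ *explores* if some server has completed fewer than $\lceil\ln(m+1)^4\rceil$ jobs. Its first customers are then routed so as to make up each shortfall, with at least one going to each server. The threshold has bounded increments, so the number of these forced decisions per episode is bounded.

All other customers of the episode are routed by $\mathrm{SED}(\hat\mu)$, that is, to a minimizer of $(Q_i+1)/\hat\mu_i$, with a fixed tie-breaking rule. Here $\hat\mu_i$ is the reciprocal of the mean duration observed at server $i$ in earlier episodes, clipped to $[\mu_{\min},\mu_{\max}]$. Its initial value is arbitrary. For $d=2$, reference [1] clips the ratio instead, and our proofs cover both versions. An episode without exploration is a single *busy cycle*: an idle period followed by a busy period.

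### 3.2 Regret lower bound

Define
$$I_k=\int_0^\infty x^{(k+1)/2}\,\bar F(x)^{k/2}\,dx,\tag{3}$$
and, for a tail index $\alpha$,
$$\gamma=1+k(\alpha-1),\qquad \beta=1-\gamma/4 .\tag{4}$$

**Theorem 1.** *Assume (2) and fix any policy. For almost every $\mu\in\mathcal M_k$, the following hold with probability one.*

*(a) If $I_k=\infty$, then $R_\mu(\infty)=\infty$.*

*(b) If $\liminf_{x\to\infty}x^\alpha\bar F(x)>0$ for some $2<\alpha<1+3/k$, then*
$$\liminf_{T\to\infty}\frac{\ln R_\mu(T)}{\ln T}\ge\beta .$$

### 3.3 Regret upper bound

**Theorem 2.** *Use LASED, and consider $\mu\in\mathcal M_k\cap(\mu_{\min},\mu_{\max})^d$.*

*(a) If $I_k<\infty$, then $\mathbb E R_\mu(\infty)<\infty$ for almost every $\mu$.*

*(b) If $\bar F(x)=O(x^{-\alpha})$ for some $2<\alpha\le1+3/k$, then $\mathbb ER_\mu(T)\le T^{\beta+o(1)}$ for almost every $\mu$.*

*(c) Let $\mu$ be noncritical with all ratios $\mu_j/\mu_i$ rational. If $k\ge2$ or $\mathbb ES^3<\infty$, then $\mathbb ER_\mu(\infty)<\infty$.*

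Taking $k=1$ and $\alpha=7/2$ in the two theorems gives the announced example.

**Corollary 1.** *Let $d=2$, $\lambda=1$, $\bar F(x)=(1+2x/5)^{-7/2}$ and $\mu\in(\mu_{\min},\mu_{\max})^2=(1/2,1)^2$. LASED has finite expected regret whenever $\mu_2/\mu_1$ is rational. For every policy and almost every $\mu$, the regret is almost surely at least $T^{1/8-o(1)}$. LASED attains this exponent for almost every $\mu$.*

### 3.4 Discussion

**The three regimes.** Under (2) and finite variance, the theorems give the following picture for almost every $\mu$.

| Spare servers | Finite regret is possible if and only if | Optimal exponent if $\bar F(x)\asymp x^{-\alpha}$ |
|---|---|---|
| none ($k=1$) | $\int_0^\infty x\sqrt{\bar F(x)}\,dx<\infty$ | $(4-\alpha)^+/4$ |
| one ($k=2$) | $\mathbb ES^{5/2}<\infty$ | $(5-2\alpha)^+/4$ |
| two or more ($k\ge3$) | always | $0$ |

For the last row, $\bar F(x)=O(x^{-2})$ makes the integrand in (3) of order at most $x\bar F(x)$. In the first row, a finite fourth moment is not enough, as $\bar F(x)\asymp x^{-4}(\ln x)^{-2}$ shows.

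**Conditions.** The lower bound needs some condition like (2). For instance, an atom in the law of $S$ would eventually reveal the rates exactly. We do not claim that the third moment in Theorem 2(c) is necessary. We also do not treat critical rates, which [1] includes for two exponential servers.

**The benchmark.** We keep the rule and the regret of [1]. Thus SED ignores elapsed service times, although the learning policy may use them. The lower bound concerns the number of wrong decisions and makes no claim about excess delay.

## 4 SED policies with general service times

A decision for server $i$ is *$K$-balanced* if $Q_i+1\le K(Q_l+1)$ for all $l$. A policy is $K$-balanced if all its decisions are. LASED is $K$-balanced for some $K$, because its estimates are clipped and its forced decisions see bounded queues. A decision that is not a $\mu$-mistake is $K_\mu$-balanced, where $K_\mu=\max_i\mu_i/\min_i\mu_i$.

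Constants $c,C\in(0,\infty)$ may change from line to line. They may depend on the system parameters, the clipping range, $K$, and the tolerance $\eta$ below. They do not depend on times or levels, nor otherwise on the policy.

### 4.1 Fluctuation and drift analysis

Let $A(t)$ count arrivals and $D_i(t)$ departures from server $i$. Let $B_i(t)$ be the cumulative busy time of server $i$, and $Y_i(t)$ the remaining duration of its current job. *Stream* $0$ is $M_0(t)=Z_0(t)=A(t)-\lambda t$. For stream $i\ge1$, let $M_i(t)$ be the sum of $1-S_{ij}$ over the jobs started by time $t$, and let $Z_i=D_i-\mu_iB_i$. Then
$$Z_i-M_i=\mu_iY_i-\mathbf 1\{Q_i>0\}.\tag{5}$$

We use two elementary estimates. First, let $J(s,y)$ count the arrivals, service starts and departures in $(s,s+y]$. It is bounded by a constant plus Poisson and renewal counts that are independent of $\mathcal G_s$. Chernoff's bound gives, for any stopping time $s$,
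$$\mathbb P\big(J(s,y)>Cx\mid\mathcal G_s\big)\le e^{-x},\qquad x\ge y\ge1 .\tag{6}$$
Second, a random walk $W$ with steps distributed as $1-S$ satisfies
$$\mathbb P\big(|W|\text{ reaches }8z\text{ within }n\text{ steps, using only steps of size}\le z\big)\le(n\sigma^2/z^2)^4 .\tag{7}$$
Indeed, the walk must make four successive displacements of size at least $z$, and Kolmogorov's inequality applies to each. This is the argument of Hoffmann-Jørgensen [2].

Fix $0<\eta\le\min\{1,\min_i\mu_i/6\}$ and $n\ge1/\eta$. Stream $i$ is *$(\eta,n)$-calm at $t$* if
$$|M_i(s)-M_i(t)|\le\eta(n+|s-t|)\quad\text{for all }s\ge0 .$$
A *cell* of scale $y\in\{n,2n,4n,\dots\}$ is an interval $[s,s+2y]$ with $s\in\{0,y,2y,\dots\}$. It is *rough* for stream $i$ if $|M_i(u)-M_i(s)|>\eta y/4$ for some $u$ in the cell.

**Lemma 2.** *Under any policy:*

*(a) If stream $i$ is calm at $t$, then $|Z_i(s)-Z_i(t)|\le13\eta(n+|s-t|)$ for all $s\ge0$. If also $i\ge1$, then $Y_i(t)\le n$.*

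*(b) If stream $i$ is not calm at $t$, then $t$ lies in a cell that is rough for $i$. Given $\mathcal G_s$, the cell $[s,s+2y]$ is rough for some stream with probability at most $\epsilon(y):=Cy\bar F(cy)+Cy^{-4}$.*

*(c) For $1\le j\le d$, the probability that stream $0$, or at least $j$ other streams, fail to be calm at $t$ is at most $Ch(cn)^j+Cn^{-4}$.*

The next lemma is deterministic. It says that a set of servers with enough capacity drains, whatever happens at the other servers.

**Lemma 3.** *Let $K\ge1$ and $\mu(G)>\lambda$. There are $\omega,\eta_1,\delta\in(0,1/2)$ and $C_0\ge1$ with the following property. Call an interval of length $w\ge1$ regular if it has at most $(\lambda+\eta_1)w$ arrivals, and each $i\in G$ completes at most $(\mu_i+\eta_1)w$ jobs in it, and at least $(\mu_i-\eta_1)w$ if busy throughout. If $(s,s+w]$ is regular and its decisions are $K$-balanced, then $V=\|(Q_i)_{i\in G}\|_{1+\omega}$ satisfies*
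$$V(s+w)\le\max\{V(s)-\delta w,\ C_0w\}.$$

### 4.2 Visits to a level in a busy cycle

An *all-busy period* is a maximal interval on which $L\ge1$. With a sufficiently small $c>0$, put
$$p(n)=n^{-1}h(cn)^k+n^{-5}.\tag{8}$$

**Lemma 4.** *Let $\mu\in\mathcal M_k$. Under any $K$-balanced policy, the first busy cycle has expected length at most $C$. The expected number of its all-busy periods in which $L$ reaches $n$ is at most $Cp(n)$.*

An excursion to height $n$ lasts for a time of order at least $n$. Charging all of its decisions to the regret would lose the threshold. The next lemma shows that only a bounded part of this time is spent at any one level.

**Lemma 5.** *Let $\mu$ be noncritical. Use $\mathrm{SED}(\hat\mu)$ with fixed $\hat\mu\in[1,K]^d$, and put $\Lambda=\min_l(Q_l+1)/\hat\mu_l$. Start with all servers busy, and with arbitrary queue lengths and remaining durations. For every $z$, the expected time spent in $\{\Lambda=z\}$ before some server idles is at most $C$.*

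**Corollary 2.** *Let $\mu\in\mathcal M_k$ be noncritical, and let $\max_i\hat\mu_i\le K\min_i\hat\mu_i$. In a busy cycle of $\mathrm{SED}(\hat\mu)$, the expected number of customers who join server $i$ when $Q_i+1=a$ is at most $Cp(a)$.*

*Proof.* Rescale so that $\hat\mu\in[1,K]^d$. For $a\le2K$, use the bound on the cycle length. For $a>2K$, such a customer finds $\Lambda=a/\hat\mu_i$ and $L\ge a/(2K)$. In each all-busy period, apply Lemma 5 from the first time that $L\ge a/(2K)$. Arrivals have rate $\lambda$, and Lemma 4 bounds the number of these periods. ∎

### 4.3 Lower bound on the overflow probability

In the other direction, a policy that makes no mistakes cannot avoid long queues.

**Lemma 6.** *Let $\mu\in\mathcal M_k$ have distinct coordinates. There are $c>0$ and an integer $C_1\ge1$ such that, with*
$$q(n)=n^{k-1}\bar F(C_1n)^k,\tag{9}$$
*the following holds for every policy, every finite stopping time $s$ and all large $n$. Given $\mathcal G_s$, with probability at least $c\,n\,q(n)$, the interval $(s,s+C_1n]$ contains a $\mu$-mistake or a time at which $N\ge2dK_\mu n$.*

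We combine this with a simple implication. If $(s,t]$ contains no $\mu$-mistake, then
$$N(s)\le n\ \text{ and }\ N(t)\ge2dK_\mu n\quad\Longrightarrow\quad Q_1\ge n\text{ at some time in }(s,t].\tag{10}$$
Indeed, some decision raised a queue to at least $2K_\mu n$. It was $K_\mu$-balanced, so $Q_1+1\ge2n$ at that moment.

## 5 Proof of the regret bounds

We use Khintchine's theorem in the form stated in [3, Sec. 1.1]. *Let $\psi$ be positive and nonincreasing. If $\sum_a a\psi(a)=\infty$, then for almost every $r$ the inequality $|r-b/a|<\psi(a)$ has infinitely many rational solutions $b/a$. If the sum converges, then for almost every $r$ it has finitely many.*

### 5.1 Bounding the available information

**Lemma 7.** *Assume (2). For any policy, $T\ge1$, $E\in\mathcal F_T$, and $\mu,\mu'$ in a compact subset of $\mathbb R^d_{>0}$,*
$$|\mathbb P_\mu(E)-\mathbb P_{\mu'}(E)|\le C\sqrt T\,\|\mu-\mu'\|.$$

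*Proof.* Condition on the seed and the arrivals. The path up to time $T$ is then a fixed function of the first $A(T)$ durations at each server. Squared Hellinger distance is subadditive over independent coordinates, and Hellinger distance bounds total variation. By (2), the conditional total variation distance is at most $C\sqrt{A(T)}\,\|\mu-\mu'\|$. Take expectations. ∎

### 5.2 Infinitely many mistakes

*Proof of Theorem 1(a).* Suppose that $\mathbb P_\mu(R_\mu(\infty)<\infty)>0$ on a subset of $\mathcal M_k$ of positive measure. Let $O_\mu(t)$ be the event that no $\mu$-mistake occurs after time $t$. For each such $\mu$, some $O_\mu(t)$ has positive probability.

Approximate that event by one from the countable algebra generated by the events $\{Q(s)=x\}$ with $s$ rational. After increasing $t$ to a suitable integer, we obtain $H\in\mathcal F_t$ in this algebra with
$$\mathbb P_\mu\big(H\cap O_\mu(t)\big)>\tfrac34\,\mathbb P_\mu(H).\tag{11}$$
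There are countably many pairs $(t,H)$. Hence one pair satisfies (11) on a set $\mathcal B\subseteq\mathcal M_k$ of positive measure.

For any integer $C_1\ge1$, the function $q$ in (9) satisfies $0<q(n)\le1/n$. Since $I_k=\infty$, it also satisfies $\sum_n n\sqrt{q(n)}=\infty$. Khintchine's theorem therefore applies to $\psi(a)=j^{-1}\max_{n\ge a}\sqrt{q(n)}$, for all positive integers $j$ and $C_1$.

Choose a Lebesgue density point $\mu\in\mathcal B$ with distinct coordinates, such that $r=\mu_2/\mu_1$ is irrational and lies outside these countably many exceptional sets. Take $C_1$ from Lemma 6. There is then a sequence of integer triples $(a,b,n)$ with $n\ge a\to\infty$ and
$$\zeta:=|r-b/a|=o\big(\sqrt{q(n)}\big).$$
Put $T=1/(\zeta\sqrt{q(n)})$, so that $Tq(n)\to\infty$ and $T\zeta^2\to0$.

For a large constant $C$, a fixed fraction of the ball of radius $C\zeta$ around $\mu$ has its ratio strictly on the other side of $b/a$. Since $\mu$ is a density point, this part of the ball eventually contains some $\mu'\in\mathcal B$. By Lemma 7, $\mathbb P_\mu$ and $\mathbb P_{\mu'}$ differ by $o(1)$ on $\mathcal F_T$.

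Let $E$ be the event that $H$ occurs and $(t,T]$ contains no $\mu$-mistake. Define $E'$ likewise with $\mu'$. On $E\cap E'\cap\{N(t)<\min(a,b)\}$, Lemma 1 gives $Q_1<a\le n$ throughout $(t,T]$. By (10), $N$ then stays below $2dK_\mu n$. Applying Lemma 6 to consecutive intervals gives
$$\mathbb P_\mu(E\cap E')\le\mathbb P_\mu\big(N(t)\ge\min(a,b)\big)+\big(1-cnq(n)\big)^{\lfloor(T-t)/(C_1n)\rfloor}\longrightarrow0 .$$
Now use (11) at both $\mu$ and $\mu'$:
$$\mathbb P_\mu(H)\ge\mathbb P_\mu(E)+\mathbb P_{\mu'}(E')-o(1)\ge\tfrac34\mathbb P_\mu(H)+\tfrac34\mathbb P_{\mu'}(H)-o(1)=\tfrac32\mathbb P_\mu(H)-o(1).$$
This is impossible, since (11) implies $\mathbb P_\mu(H)>0$. ∎

### 5.3 Polynomially many mistakes

Assume the tail bound of Theorem 1(b), and fix $0<\varepsilon<\beta/5$. Set
$$n=\lceil T^{1/4+\varepsilon}\rceil,\qquad m=T^{1-\varepsilon}n^{-\gamma},\qquad\zeta=T^{-1/2-\varepsilon}.$$
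A *passage* is a time interval that starts with $N\le\sqrt n$ and ends with $Q_1\ge n$. Let $U$ be the largest number of disjoint passages in $[0,T]$.

**Lemma 8.** *If $\mu\in\mathcal M_k$ has distinct coordinates, then $\mathbb P_\mu(R_\mu(T)\le m,\ U\le2m)=O(T^{-c})$ for some $c>0$.*

*Proof of Theorem 1(b).* Fix all rates except $\mu_2$. Index the system by $r=\mu_2/\mu_1$, ranging over a compact interval $\mathcal I\subset(0,\infty)$. Put $E_r=\{R_\mu(T)\le m,\ U>2m\}$. Let $\mathcal D_T$ be the set of $r\in\mathcal I$ for which $(r,r+\zeta)$ contains a fraction $b/a$ with $a\le n$.

Almost every $r$ lies in $\mathcal D_T$ for all large $T$. Indeed, by the convergence part of Khintchine's theorem, the denominators of its continued fraction convergents satisfy $a_{l+1}\le a_l^{1+o(1)}$. The convergents alternate around $r$. So some convergent above $r$ has denominator $a\in[n^{1-o(1)},n]$, and it lies within $a^{-2}<\zeta$ of $r$.

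Let $T$ be large, $r\in\mathcal D_T$ and $r'\ge r+\zeta$. Multiply $a$ and $b$ by a common integer so that $n/2<a\le n$. Every passage then leaves the box of Lemma 1, so the regrets for $r$ and $r'$ add up to at least $U$. Hence $E_r\cap E_{r'}=\emptyset$.

Put $g_T(r)=\mathbb P_r(E_r)$ on $\mathcal D_T$ and $g_T=0$ elsewhere. Let $\ell=\lceil T^{\varepsilon/2}\rceil$. Disjointness and Lemma 7 give, for every $r$,
$$\sum_{j=0}^{\ell-1}g_T(r+j\zeta)\le1+C\ell^2\zeta\sqrt T\le C .$$
Integrating over a bounded neighborhood of $\mathcal I$ yields $\int g_T\le CT^{-\varepsilon/2}$. Thus $\sum_jg_{2^j}(r)<\infty$ for almost every $r$.

Combine this with Lemma 8, Fubini's theorem and the Borel–Cantelli lemma. For almost every $\mu\in\mathcal M_k$, almost surely $R_\mu(T)>m\ge T^{\beta-5\varepsilon}$ for all large dyadic $T$. The regret is nondecreasing, so letting $\varepsilon\downarrow0$ along a sequence finishes the proof. ∎

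### 5.4 Bounding the regret of LASED

Let $\Delta_m=\max_{i,j}|\hat\mu_j/\hat\mu_i-\mu_j/\mu_i|$ for the estimates used in episode $m$.

**Lemma 9.** *In the setting of Theorem 2, the expected number of exploring episodes is finite. Moreover, $\sum_m\mathbb P(\Delta_m\ge x)\le Cx^{-2}$ for all $x>0$.*

*Proof of Theorem 2.* We may assume that $\mu$ is noncritical. An episode consists of a bounded number of busy cycles. By Lemma 4, it has at most $C$ arrivals in conditional expectation given the past. Exploring episodes thus contribute at most $C$ to the expected regret.

In any other episode, suppose that a customer joins $i$ although $j$ is strictly better. With $a=Q_i+1$, $b=Q_j+1$ and $r_{ij}=\mu_j/\mu_i$, we have $\hat\mu_j/\hat\mu_i\le b/a<r_{ij}$. So $0<r_{ij}-b/a\le\Delta_m$. Apply Corollary 2 conditionally on the earlier episodes, and then Lemma 9. The expected regret of the first $n$ episodes is at most
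$$C+C\sum_{i\ne j}\ \sum_{a\ge1}\ \sum_{1\le b<ar_{ij}}p(a)\min\big\{n,\ (r_{ij}-b/a)^{-2}\big\}.\tag{12}$$

For $s>1$, we claim that
$$\sum_a a\,p(a)^{1/s}<\infty\quad\Longrightarrow\quad\sum_a\sum_{1\le b<ar}p(a)(r-b/a)^{-s}<\infty\ \text{ for almost every }r>0.\tag{13}$$
Indeed, $\int_{\mathbb R}\min\{1,p(a)|r-b/a|^{-s}\}\,dr=C_sp(a)^{1/s}$, and on a bounded range of $r$ only $O(a)$ values of $b$ occur. The series with terms truncated at $1$ therefore converges almost everywhere. Where it does, only finitely many terms were truncated, which proves (13).

(a) By (12) and (13) with $s=2$, it suffices to show $\sum_aa\sqrt{p(a)}<\infty$. By dyadic summation, this holds if the sequence $2^{3j/k}h(2^j)$ is in $\ell^{k/2}$. Likewise, $I_k<\infty$ means that $e_j=2^{j(1+3/k)}\bar F(2^j)$ is in $\ell^{k/2}$. Now
$$2^{3j/k}h(2^j)\le\sum_{l\ge j}2^{-3(l-j)/k}e_l ,$$
and convolution with a geometric sequence preserves $\ell^u$ for every $u>0$.

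(b) Here $p(a)\le Ca^{-\gamma}$ and $\beta<1/2$. Take $\theta\in(\beta,1/2)$ and $s=2-2\theta$. Then $s>1$ and $\gamma>2s$, so (13) applies. Since $\min\{n,x^{-2}\}\le n^\theta x^{-s}$, the bound (12) is $O(n^\theta)$ for almost every $\mu$.

Episode $m$ starts by time $T$ only if $A(T)\ge m-1$. So episodes beyond $n=\lceil2\lambda T\rceil+1$ add at most $C\sum_{m>n}\mathbb P(A(T)\ge m-1)=O(1)$. Let $\theta\downarrow\beta$ along a sequence.

(c) If $r_{ij}=u/v$ with integers $u,v\ge1$, then $r_{ij}-b/a=(ua-vb)/(va)$. As $b$ varies, the numerators are distinct positive integers. Hence (12) is at most $C+C\sum_aa\,h(ca)^k$. For $k=1$ this is finite because $\int xh(x)\,dx=\mathbb ES^3/6$. For $k\ge2$ it is finite because $h\le1$, $xh(x)\le\mathbb ES^2$ and $\int h<\infty$. ∎

## 6 Related work

**Learning in queues.** The closest work is [1]. From it we take the regret, the algorithm, and the description of errors by fractions between the true and the estimated ratio. Bounded regret is also known for the $c\mu$ rule [4], server selection [5] and admission control [6], with geometric or exponential service times. Reference [7] studies learning of static random routing. For classical bandits, finite variance already gives the same order of regret as sub-Gaussian noise [8]. Theorem 1 shows that this fails for SED, because large jobs change which decisions the dispatcher faces. We are not aware of an earlier moment criterion for learning SED.

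**Queues with heavy tails.** The stationary law of SED with two exponential servers is analyzed in [9]. For multi-server systems with a central queue, the role of spare servers is known from Whitt [10], Scheller-Wolf [11], and Foss and Korshunov [12]; see [13] for two heterogeneous servers. Lemmas 4 and 6 adapt their principle, that congestion comes from several simultaneous large jobs, to immediate and adaptive routing. Norms as Lyapunov functions, as in Lemma 3, are familiar from weighted scheduling policies [14].

**Finitely many errors.** Cover [15] tests whether a mean is rational with finitely many errors, outside a null set. Dembo and Peres [16] give a topological criterion for such tests. Our lower bound builds on Le Cam's idea that superefficiency is confined to null sets [17]. Here, Lemma 1 turns a policy with few mistakes into an impossibly accurate estimator of $\mu_2/\mu_1$.

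## 7 Conclusion

For regular service laws with finite variance, the integral $I_k$ decides whether SED can be learned with finite regret at typical rates. When it converges, LASED succeeds. When it diverges, every policy fails, and for power tails none improves on the exponent of LASED. Spare capacity lowers the threshold from about four moments to $5/2$, and a second spare server removes it. Infinite variance and critical rates remain open.

## Appendix A. Remaining proof details

### A.1 Proof of Lemma 2

(a) The case $i=0$ is immediate. A job of requirement $x$ that starts at time $u$ makes $M_i$ jump by $1-x$. Calmness and $\eta n\ge1$ give $x\le3\eta(n+|u-t|)$. If this job is in service at time $s$, then $|u-t|\le|s-t|+x/\mu_i$. Since $\eta\le\mu_i/6$, it follows that $x\le6\eta(n+|s-t|)$. Taking $s=t$ gives $Y_i(t)\le n$. Using (5) at $s$ and at $t$ gives the bound on $Z_i$.

(b) Let $u$ violate calmness, and choose the scale $y$ with $y/2<n+|u-t|\le y$. Some cell of this scale contains both $u$ and $t$, and that cell is rough.

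For stream $0$, a cell is rough with exponentially small probability. For a server, put $z=\eta y/32$. We may assume $z\ge1$, by enlarging $C$. By (6) and (7),
$$\mathbb P\big(\text{the cell is rough for }i\text{ and no requirement}>z\text{ starts in it at }i\mid\mathcal G_s\big)\le Cy^{-4}.\tag{14}$$
A requirement above $z$ starts in the cell with conditional probability at most $Cy\bar F(z)$. This proves (b).

(c) Put $\xi=\eta/96$. Call a job that starts at time $u$ *big* if its requirement exceeds $\xi(n+|u-t|)$. At each scale, at most three cells contain $t$. A job that starts in one of them and is not big has requirement at most $3\xi y=z$. Sum (14) over the scales. Outside an event of probability $Cn^{-4}$, stream $0$ is calm and every server that is not calm has a big job.

By (6), the conditional expected number of starts in a unit interval is bounded. Each requirement is independent of the history before its start. So, given the history at any stopping time, the expected number of later big jobs is at most
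$$C\sum_{l\ge0}\bar F(\xi(n+l))\le Ch(cn).$$
Almost surely no two jobs start simultaneously. Applying the bound at the successive starts of big jobs shows that there are at least $j$ of them with probability at most $(Ch(cn))^j$. ∎

### A.2 Proof of Lemma 3

Choose $\omega$ and $\eta_1<\min_i\mu_i$ so small that
$$\vartheta:=\frac{(\lambda+\eta_1)K^\omega}{\sum_{i\in G}(\mu_i-\eta_1)}<1 .$$
Let $x_i=Q_i(s+w)$ and $v=V(s+w)$, and suppose $v>C_0w$. The gradient of the norm at $x$ is $g_i=(x_i/v)^\omega$, and $\max_{G} g_i\ge1/d$. Let $a_i$ and $d_i$ count the arrivals to and departures from server $i$ in the interval. By convexity,
$$V(s+w)-V(s)\le\sum_{i\in G}g_i(a_i-d_i).$$

Each queue in $G$ varies by at most $Cw$ during the interval. Hence, with $\chi=(Cw/v)^\omega$ for a larger $C$:

- if $a_i>0$, then $x_i\le K\min_Gx_l+Cw$, so $g_i\le K^\omega\min_Gg_l+\chi$;
- if server $i$ is idle at some time, then $x_i\le Cw$, so $g_i\le\chi$.

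Regularity now gives
$$\frac{V(s+w)-V(s)}w\le(\lambda+\eta_1)\big(K^\omega\min_Gg_l+\chi\big)-\sum_{G}(\mu_i-\eta_1)(g_i-\chi)\le-(1-\vartheta)\sum_G(\mu_i-\eta_1)g_i+C\chi .$$
The last sum is bounded away from zero, and $\chi\le(C/C_0)^\omega$. Take $C_0$ large. ∎

### A.3 Proof of Lemma 4

**A bound at fixed times.** Let $\mu(G)>\lambda$, and suppose that stream $0$ and all streams in $G$ are $(\eta,n)$-calm at $t$. With the constants of Lemma 3, put
$$\kappa=\delta/C_0,\qquad \ell_j=n(1+\kappa)^j,\qquad t_j=t+n-\ell_j .$$
Regard the system as empty at negative times. The interval $(t_{j+1},t_j]$ has length $\kappa\ell_j$. By Lemma 2(a), each relevant $Z_i$ changes by at most $39\eta\ell_j$ over its nonnegative part. So all these intervals are regular when $\eta$ is small and $n$ is large, and one $\eta$ serves for all $G$.

For large $j$ we have $V(t_j)=0$. Downward induction with Lemma 3 gives
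$$V(t_j)\le\max\{\delta\ell_{j+1}-\delta\kappa\ell_j,\ C_0\kappa\ell_j\}=\delta\ell_j .$$
In particular, $Q_i(t)<n$ for all $i\in G$.

If fewer than $k$ servers fail to be calm, the calm ones have total rate above $\lambda$, by (1). Lemma 2(c) therefore gives
$$\sup_t\mathbb P(L(t)\ge n)\le Ch(cn)^k+Cn^{-4}.\tag{15}$$

Next take $G$ to be all servers and $n$ a large constant. With probability at least $1/2$, all queue lengths and remaining durations at time $t$ are at most $n$. For a large constant $u$, the work then present takes at most time $u$ with conditional probability at least $1/2$. Requiring also that nobody arrives in $(t,t+u]$ gives
$$\inf_t\mathbb P(N(t+u)=0)\ge e^{-\lambda u}/4 .\tag{16}$$

**Passing to cycles.** Restart the policy with a fresh seed after each busy cycle. The new policy is $K$-balanced, and its cycles are independent copies of the first. Let $\tau$ be the cycle length. Idle periods have mean $1/\lambda$, so (16) and the strong law of large numbers imply $\mathbb E\tau\le C$. The renewal–reward theorem and (15) then give
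$$\mathbb E\int_0^\tau\mathbf 1\{L(t)\ge n/2\}\,dt\le Ch(cn)^k+Cn^{-4}.$$
Consider the first time in an all-busy period that $L$ reaches a large level $n$. By (6), $L$ then stays at least $n/2$ for time $cn$, with conditional probability at least $1/2$. Dividing by $cn/2$ proves the claim for large $n$. For bounded $n$, use the bound $\lambda\mathbb E\tau$ on the expected number of arrivals. ∎

### A.4 Proof of Lemma 5

Let the servers work forever, allowing negative queue lengths. This changes nothing before the first idle time. Let $x_l$ be the initial remaining durations. Let $M_l$ count only jobs started after time $0$, and put $Z_l(s)=D_l(s)-\mu_l(s-x_l)^+$. Then $Z_l-M_l=\mu_lY_l\mathbf 1\{s\ge x_l\}$. So (6), the bound on $Z_l$ in Lemma 2(a), and Lemma 2(b) hold with the same proofs.

Put $\delta=\min_G|\lambda-\mu(G)|/(dK)>0$. We first fix a large constant $\Gamma$ and set $\eta=\Gamma^{-2d}$. Afterwards we choose a large constant $n$.

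The times $x_l$ divide $[0,\infty)$ into at most $d+1$ *phases*. In a given phase, put $\nu_l=\mu_l$ if the initial job of server $l$ has finished, and $\nu_l=0$ otherwise. Write
$$X_l=\frac{Q_l+1}{\hat\mu_l},\qquad X_G=\frac{\sum_{l\in G}(Q_l+1)}{\sum_{l\in G}\hat\mu_l}.$$
Then $\Lambda\le X_G$, and each arrival or departure changes each $X_l$ by at most $1$.

**Step 1: calm times.** Suppose that all streams are $(\eta,n)$-calm at $t$ and that $\Lambda(t)=z$. We claim that the phase of $t$ cannot contain both a time $t^-\le t-n$ and a time $t^+\ge t+n$ with $\Lambda(t^\pm)=z$.

Suppose that it does. On any interval $(u,u']$ in the phase, the numbers of arrivals and of departures from server $l$ differ from $\lambda(u'-u)$ and $\nu_l(u'-u)$ by at most
$$13\eta\,(2n+|u-t|+|u'-t|).\tag{17}$$
The set $\mathcal T=\{s\in[t^-,t]:\Lambda(s)\le z-\delta(t-s)/2\}$ contains $t$. Choose $s\in\mathcal T$ within $\eta n$ of its infimum, and put $\ell=n+t-s$.

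At most $d-1$ of the numbers $X_l(s)-\Lambda(s)$ are nonzero. Hence, for some $y=\Gamma^{2j+1}\eta\ell$ with $0\le j<d$, none of them lies in $(y/\Gamma,\Gamma y]$. Note that $\Gamma\eta\ell\le y\le\ell/\Gamma$. Let
$$G=\{l:X_l(s)-\Lambda(s)\le y/\Gamma\},$$
so that $X_G(s)\le\Lambda(s)+y/\Gamma$. Since $\mu$ is noncritical, one of the following cases holds.

*Case 1: $\nu(G)>\lambda$.* We have $t^+-s\ge\ell\ge y$. Even if every arrival joins $G$, (17) gives, for large $\Gamma$,
$$\Lambda(t^+)\le X_G(t^+)\le z+y/\Gamma-\big(\delta-39(d+1)\eta\big)(t^+-s)<z .$$
This is a contradiction.

*Case 2: $\nu(G)<\lambda$.* Put $s'=\max\{t^-,s-y\}$. On $(s',s]$ the error (17) is at most $39y/\Gamma$. So each $X_l$ varies there by at most $C_2y$, with $C_2$ independent of $\Gamma$.

If $s'=t^-$, then $n\le t-s+y$. Hence $\ell\le2(t-s)+y$, and so $t-s\ge(\Gamma-1)y/2$. For large $\Gamma$ this gives $\Lambda(t^-)\le z-\delta(t-s)/2+C_2y<z$, a contradiction.

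Otherwise $s'=s-y$. For $\Gamma>2C_2$, no server outside $G$ attains the minimum $\Lambda$ during $(s',s]$, so every arrival joins $G$. Therefore, for large $\Gamma$,
$$\Lambda(s')\le X_G(s')\le\Lambda(s)+y/\Gamma-\delta y+39(d+1)y/\Gamma\le\Lambda(s)-\delta y/2 .$$
Thus $s'\in\mathcal T$. Since $y>\eta n$, this contradicts the choice of $s$.

This proves the claim. Fix a horizon $w$. Within each phase, every calm time in $\{\Lambda=z\}\cap[0,w]$ is within distance $n$ of the infimum or supremum of that set. The calm times therefore have total measure at most $2(d+1)n$.

**Step 2: the remaining times.** Let $\Phi(w)\le w$ be the supremum, over $z$ and initial states, of the expected time spent in $\{\Lambda=z\}$ during $[0,w]$. The Markov property gives $\Phi(2w)\le2\Phi(w)$.

Fix a scale $y$ and an interval $I$ of length $y$. We claim that the expected number of $s\in\{0,y,2y,\dots\}\cap[0,w]$ with $\Lambda(s)\in I$ is at most $C(1+\Phi(w))$. This is clear if $y>w$. Otherwise, by (6), after each such $s$ the level $\Lambda$ stays within $Cy$ of $I$ for time $y$, with conditional probability at least $1/2$. In that neighborhood $\Lambda$ has only $O(y)$ possible values. So the expected time spent there up to time $2w$ is $O(y)\Phi(2w)$, and the claim follows.

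A cell $[s,s+2y]$ can meet $\{\Lambda=z\}$ only if $J(s,2y)\ge|\Lambda(s)-z|$. Split the values of $\Lambda(s)$ into intervals of length $y$. Use Lemma 2(b) for those within distance $Cy$ of $z$, and (6) for the others. The expected number of rough cells of scale $y$ that start in $[0,w]$ and meet $\{\Lambda=z\}$ is then at most
$$C(1+\Phi(w))\Big(\epsilon(y)+\sum_{j\ge1}e^{-jy}\Big)\le C(1+\Phi(w))\,\epsilon(y).$$
Each has length $2y$, and rough cells cover all times that are not calm. With Step 1,
$$\Phi(w)\le2(d+1)n+C(1+\Phi(w))\sum_{y\in\{n,2n,4n,\dots\}}y\,\epsilon(y).$$
The sum is at most $C\,\mathbb E[S^2;S>cn]+Cn^{-3}$, which tends to zero as $n\to\infty$. Choose $n$ so that the coefficient of $1+\Phi(w)$ is at most $1/2$. Then $\Phi(w)\le4(d+1)n+1$ for every $w$. ∎

### A.5 Proof of Lemma 6

We prove the statement with target level $N\ge n$. Replacing $n$ by $\lceil2dK_\mu\rceil n$ then only changes the constants. Call a $\mu$-mistake or a time with $N\ge n$ a *success*.

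Relabel so that $\mu_1>\dots>\mu_d$. For a large constant $\kappa$, put $w_j=4^{k-j}\kappa n$. We block servers $1,\dots,k$ in turn.

At the start of stage $j$, servers $1,\dots,j-1$ have remaining durations at least $4w$, where $w=w_j$. We show that the following has conditional probability at least $n\bar F(\mu_jw)/4$: within time $3w$, either a success occurs or server $j$ has remaining duration at least $w$. In the latter case the stage ends, and servers $1,\dots,j$ all have remaining durations at least $w_j$.

We may assume that the current job of server $j$, if any, has less than $w$ left. Let $\mathcal E$ be the event that one of its next $n$ jobs lasts at least $w$, while those before it last less than $w$ in total. The $n$ possible positions of this long job give disjoint events. By Markov's inequality, $\mathcal E$ has probability at least $n\bar F(\mu_jw)/2$ when $\kappa\ge2/\mu_d$.

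Let $\Theta$ be the idle time that server $j$ accumulates from the start of the stage until $2n$ arrivals have found it idle. If that never happens, $\Theta$ is its total further idle time. The arrivals remain Poisson when we condition on all requirements. Under this conditioning, optional stopping gives $\lambda\mathbb E\Theta\le2n$. So, for $\kappa\ge4/\lambda$, we have $\Theta<w$ with probability at least $1/2$ given $\mathcal E$.

On $\mathcal E\cap\{\Theta<w\}$, suppose that time $3w$ passes with no success and without the long job starting. Server $j$ was then busy for less than $2w$, and idle for more than $w$. Hence $2n$ arrivals found it idle. None of them went to a slower server, since that would be a mistake. Fewer than $n$ went to server $j$, since the long job has not started. So more than $n$ went to servers $1,\dots,j-1$, which had no departures. This is a success if $j>1$ and impossible if $j=1$. The claim about stage $j$ follows.

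After stage $k$, the fastest $k$ servers are blocked for time $\kappa n$. The departures from any other server are bounded by one plus a renewal count of new jobs. Take $\kappa(\lambda-\sum_{i>k}\mu_i)\ge2$. By the law of large numbers, $N$ then reaches $n$ with conditional probability at least $1/2$ for large $n$.

The whole procedure takes time at most $4^k\kappa n$. For a large integer $C_1$, it produces a success with probability at least $\tfrac12\big(n\bar F(C_1n)/4\big)^k$. ∎

### A.6 Proof of Lemma 8

**The system is often low.** Apply Lemma 3 to the set of all servers, with $K=K_\mu$. Divide $[0,T]$ into $\ell=\lfloor T/w\rfloor$ windows of length $w=\sqrt n/(dC_0)$. Then $V\le C_0w$ implies $N\le\sqrt n$.

By Lemma 2(a), by Lemma 2(c) with $j=1$, and since $h(x)\le C/x$, a window is irregular with probability at most $C/w$. Let $\Xi$ be the sum, over the irregular windows, of $1+(\text{number of arrivals})/w$. The Cauchy–Schwarz inequality gives $\mathbb E\Xi\le C\ell w^{-1/2}$.

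Consider $\max\{V,C_0w\}$, which starts at its least possible value. Over any window it increases by at most the number of arrivals. Over a regular window without mistakes it does not increase, and it falls by at least $\delta w$ if the window ends with $V>C_0w$. Hence at most $C(R_\mu(T)+\Xi)$ windows end with $V>C_0w$.

Since $m=o(\ell)$, Markov's inequality gives the following. Outside an event of probability $O(w^{-1/2})$, if $R_\mu(T)\le m$, then at least $\ell/2$ windows end with $N\le\sqrt n$.

**Low states produce passages.** Run successive trials of length $C_1n$. Each starts at the first window endpoint after the previous trial at which $N\le\sqrt n$. A trial covers $O(n/w)$ endpoints, so in the situation above at least $cT/n$ trials finish by time $T$.

By Lemma 6 and (10), each trial contains a mistake or a passage with conditional probability at least $cn^{1-\gamma}$. Call such a trial successful, and also count a trial that never starts as successful. The number of successes among the first $\lfloor cT/n\rfloor$ trials dominates a binomial variable with mean at least $cT^\varepsilon m$. By Chebyshev's inequality, it exceeds $3m$ with probability $1-O(T^{-\varepsilon})$.

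So, outside an event of probability $O(T^{-c})$, the bound $R_\mu(T)\le m$ implies $R_\mu(T)+U>3m$, and hence $U>2m$. ∎

### A.7 Proof of Lemma 9

With conditional probability at least $c$, more than $dK$ customers arrive in an episode before its first departure. Some queue then exceeds $K$, so by balancedness every server has a customer. Let $n_m$ be the smallest number of samples at any server before episode $m$. Comparison with a binomial variable gives $\mathbb P(n_m<cm)\le Ce^{-cm}$. The exploration threshold is $o(m)$, which proves the first claim.

Since $\Delta_m$ is bounded, it suffices to prove the second claim for small $x$. Let $W_l=\sum_{j\le l}(1-S_{ij})$. Let $\tau_i(x)$ be the last $l\ge0$ with $|W_l|\ge xl$. We recall the bound $\mathbb E\tau_i(x)\le Cx^{-2}$, known from [18], with a short proof. If $|W_l|\ge xl$, then $\max_{j\le n}|W_j|\ge xn/2$ for every $n\in[l,2l]$. Hence (7) gives
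$$\mathbb E\tau_i(x)\le\sum_{n\ge1}\Big(n\,\mathbb P\big(|1-S|>xn/16\big)+\min\Big\{1,\Big(\frac{256\sigma^2}{x^2n}\Big)^4\Big\}\Big)\le Cx^{-2}.$$

Clipping does not increase the error of the quantity that is clipped. So $\Delta_m\ge x$ implies that some server has no samples, or has an average observed requirement at distance at least $cx$ from $1$. In either case $n_m\le\max_i\tau_i(cx)$. Therefore
$$\sum_m\mathbb P(\Delta_m\ge x)\le\sum_m\mathbb P(n_m<cm)+c^{-1}\sum_i\mathbb E\tau_i(cx)\le Cx^{-2}.\qquad∎$$
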